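# A short proof of the Hausdorff estimate for enclosures in global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Stein proved that the box enclosures of a class of multiobjective branch-and-bound methods converge to the boundary of the upper image set, restricted to a basic box. The upper bounds of these enclosures are the local upper bounds of a finite stable set of attainable points, and the lower bounds lie in the basic box at distance at least $\delta>0$ from its upper faces. For $m$ objectives, a nonempty feasible set and an enclosure width $w\le\delta/3$, they bound the Euclidean Hausdorff distance by $3\sqrt m\,w$. We give a short, self-contained proof which uses one line segment and needs neither scalarization nor a case distinction. In the same setting it yields the bound $\sqrt m\,w$ whenever $w<\delta$. The constant $\sqrt m$ is optimal, and for $m\ge2$ the condition $w<\delta$ cannot be relaxed to $w\le\delta$. The proof also covers mixed-integer problems.

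**Keywords:** Enclosure, width, Hausdorff distance, local upper bounds, branch-and-bound, mixed-integer optimization

## 1. Introduction

We consider the multiobjective problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X, \tag{MOP}$$

where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$ are continuous and $X\subseteq\mathbb R^n$ is a compact box. Inequalities and maxima of vectors are taken componentwise, and $e$ is the all ones vector. The feasible set $M$ is assumed to be nonempty throughout, so that $Y=f(M)$ is nonempty and compact. No convexity is required.

The branch-and-bound framework of [4] covers the nondominated set

$$Y_N=\{y\in Y\mid \nexists\,y'\in Y:\ y'\le y,\ y'\ne y\}$$

by an enclosure

$$E(LB,UB)=(LB+\mathbb R^m_+)\cap(UB-\mathbb R^m_+)$$

with finite sets $LB$ and $UB$ in a basic box $Z$. It stops once the width $w(LB,UB)$ of the enclosure is small. Eichfelder and Stein [5] identified the limit of these enclosures as $B\cap Z$, where $B$ is the boundary of the upper image set $Y+\mathbb R^m_+$. Their main result [5, Th. 3.4] holds under the assumptions recalled in Section 2, which provide a margin $\delta>0$ between $LB$ and the upper faces of $Z$. It states that, if $w(LB,UB)\le\delta/3$, then the Euclidean Hausdorff distance of $E(LB,UB)$ and $B\cap Z$ is at most $3\sqrt m\,w(LB,UB)$.

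The proof in [5] intersects the enclosure with the line through a given point $y$ in direction $e$. It locates the two endpoints of the intersection by comparing the boundaries of several sets, and it finds a point of $B$ between them by means of the Tammer-Weidner functional. Near the upper faces of $Z$ the line may miss $B\cap Z$. This leads to a second case, in which $y$ is first moved to another point, and to the factor 3. The inclusion $B\cap Z\subseteq E(LB,UB)$ is obtained separately by a two-stage modification of sequences [5, L. 3.2].

The purpose of this note is to give a simpler proof. From [5] we keep the margin $\delta$ and the idea of crossing $B$ along a segment, but we choose a different segment. For $y$ in a box $[\ell b,ub]$ of the enclosure and $w(LB,UB)<t<\delta$, it joins

$$y-te\qquad\text{and}\qquad\max(y,\ \ell b+te).$$

The first point lies outside the upper image set, the second one lies inside it and in $Z$, and both are within $t$ of $y$ in every coordinate. This works for all $y$ at once, and it removes the factor 3 from both the hypothesis and the conclusion.

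Several ingredients have close relatives in the literature. Our test for the first endpoint is the argument by which a small width yields $\varepsilon$-nondominance in [4]. The test for the second endpoint is akin to the comparison of the width with the additive $\varepsilon$-indicator by Warnow [8, Th. 4.12]. The small shift along $-e$ in Lemma 3.1 is used for the points of a stable set in the proof of [8, L. 2.15]. We claim no novelty for these devices. Eichfelder and Hoff develop calculus rules for the width [1], survey enclosures and local bound sets [2], and extend the inclusion $B\cap Z\subseteq E(LB,UB)$ to more general initial sets [3]. We know of no proof of the Hausdorff estimate other than the one in [5], although our comparison with [1–3, 8] rests on parts of those works only. None of the results just mentioned is used in our proofs.

Section 2 fixes the setting. Section 3 proves the estimate and shows that it is sharp. Section 4 treats integer variables, and Section 5 closes with some remarks.

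## 2. Preliminaries

We write

$$P:=Y+\mathbb R^m_+,\qquad B:=\operatorname{bd}(P).$$

As $Y$ is compact, $P$ is closed and contains $B$. For $p\in P$ the open set $p+\operatorname{int}(\mathbb R^m_+)$ lies in $P$, so that

$$\text{there are no }p\in P\text{ and }b\in B\text{ with }p<b. \tag{1}$$

The width $w(LB,UB)$ of a nonempty enclosure is the maximum, over its boxes $[\ell b,ub]$ with $\ell b\in LB$, $ub\in UB$ and $\ell b\le ub$, of the length of a shortest edge. In other words,

$$w(LB,UB)=\max\{t\ge0\mid \ell b+te\le ub\ \text{ for some }\ell b\in LB,\ ub\in UB\}. \tag{2}$$

This is also the largest $t\geq 0$ for which the enclosure contains two points $y$ and $y+te$, which is the geometric definition in [4, 5].

Let $Z=[\underline z,\overline z]$ be a box with $f(X)\subseteq\operatorname{int}(Z)$. Let $\mathcal F\subseteq Y$ be finite and stable, that is, its elements are pairwise incomparable. Following [6], a local upper bound set $\operatorname{lub}(\mathcal F)$ is a set of pairwise incomparable points of $Z$ such that for all $z\in\operatorname{int}(Z)$

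$$z\notin\mathcal F+\mathbb R^m_+\quad\Longleftrightarrow\quad z<p\ \text{ for some }p\in\operatorname{lub}(\mathcal F).$$

The anti-ideal point $\omega$ of $f(X)$ has the entries $\omega_j=\max_{x\in X}f_j(x)$ and satisfies $\omega<\overline z$.

We work under Assumptions 1–3 of [5], and we record one consequence of each.

**Assumption 1.** *The sets $LB$ and $UB$ are finite, and $Y_N\cup\mathcal F\subseteq E(LB,UB)$.*

Every $y\in Y$ lies above a point of $Y_N$, namely above any minimizer of $e^\top y'$ on the compact set $\{y'\in Y\mid y'\le y\}$. This is the standard external stability property, cf. [7]. Hence the enclosure is nonempty and

$$P\subseteq LB+\mathbb R^m_+. \tag{3}$$

**Assumption 2.** *With $Z$ and $\mathcal F$ as above, $UB=\operatorname{lub}(\mathcal F)$. In particular, $UB\subseteq Z$.*

Since $\mathcal F+\mathbb R^m_+\subseteq P$, the definition of local upper bounds gives

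$$\operatorname{int}(Z)\setminus P\subseteq UB-\mathbb R^m_+. \tag{4}$$

**Assumption 3.** *The lower bounds satisfy $LB\subseteq[\underline z,\omega]$.*

As in [5], fix any $\widetilde\omega$ with $\omega\le\widetilde\omega<\overline z$ and put

$$\delta:=\min_{j=1,\dots,m}(\overline z_j-\widetilde\omega_j)>0. \tag{5}$$

Every $\ell b\in LB$ then satisfies $\underline z\le\ell b\le\overline z-\delta e$, and therefore

$$\ell b+te\in\operatorname{int}(Z)\qquad\text{for all }t\in(0,\delta). \tag{6}$$

The fourth assumption of [5] asks that arbitrarily small widths can be achieved. It is not needed for an estimate on a given enclosure.

## 3. Approximation properties

### 3.1. The distance of an enclosure from the limit set

We begin with the inclusion from [5, L. 3.2], for which we give a direct proof.

**Lemma 3.1.** *Under Assumptions 1–3 we have $B\cap Z\subseteq E(LB,UB)$.*

**Proof.** Let $b\in B\cap Z$. As $b\in P$, (3) gives $b\in LB+\mathbb R^m_+$, and $Y\subseteq\operatorname{int}(Z)$ gives $\underline z<b\le\overline z$. For all small $s>0$ the point $b-se$ thus lies in $\operatorname{int}(Z)$, and by (1) it does not lie in $P$. By (4) it belongs to the closed set $UB-\mathbb R^m_+$, and hence so does $b$. □

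For $r\in\{2,\infty\}$ let

$$\operatorname{ex}_r(A,C)=\sup_{a\in A}\,\inf_{c\in C}\|a-c\|_r$$

denote the excess of $A$ over $C$. By Lemma 3.1, $\operatorname{ex}_r(E(LB,UB),B\cap Z)$ is the Hausdorff distance of the two sets in the respective norm.

**Theorem 3.2.** *Let $M\ne\emptyset$, let Assumptions 1–3 hold, and let $w(LB,UB)<\delta$ with $\delta$ from* (5). *Then the Hausdorff distances of $E(LB,UB)$ and $B\cap Z$ satisfy*

$$\operatorname{ex}_\infty(E(LB,UB),B\cap Z)\le w(LB,UB),\qquad \operatorname{ex}_2(E(LB,UB),B\cap Z)\le\sqrt m\,w(LB,UB).$$

**Proof.** Let $\ell b\le y\le ub$ with $\ell b\in LB$ and $ub\in UB$. Fix $t$ with $w(LB,UB)<t<\delta$ and put

$$y^-:=y-te,\qquad y^+:=\max(y,\ \ell b+te).$$

We have $y^-\notin P$. Otherwise (3) would give some $\ell b'\in LB$ with $\ell b'+te\le y\le ub$, contrary to (2).

We have $y^+\in P$. Indeed, $\ell b+te$ lies in $\operatorname{int}(Z)$ by (6), but not in $UB-\mathbb R^m_+$ by (2). By (4) it lies in $P$, and hence so does $y^+\ge\ell b+te$.

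The segment from $y^-$ to $y^+$ is connected and meets both $P$ and its complement, so it contains some $b\in B$. From $b\in P$ we get $b\ge\underline z$. From $y\le ub\le\overline z$ and (6) we get $b\le y^+\le\overline z$. Thus $b\in B\cap Z$, and

$$y-te\le b\le y^+\le y+te$$

shows $\|y-b\|_\infty\le t$. Letting $t\searrow w(LB,UB)$ proves the first estimate. The second follows from $\|\cdot\|_2\le\sqrt m\,\|\cdot\|_\infty$. □

Since $w(LB,UB)\le\delta/3$ implies $w(LB,UB)<\delta$, Theorem 3.2 contains [5, Th. 3.4]. The upper faces of $Z$ need no separate treatment because $y^+$ raises only those coordinates of $y$ which lie below $\ell b_j+t$, and it raises them only to that value.

Enlarging the basic box gives a version in which $\delta$ does not appear. The choice $\eta=3\bar\varepsilon$ is the setting of [5, Cor. 3.5].

**Corollary 3.3.** *Let $M\neq\emptyset$, $f(X)\subseteq\operatorname{int}([\underline z',\overline z'])$ and $\eta>0$, and let Assumptions 1–3 hold with $Z=[\underline z',\overline z'+\eta e]$. Then $w(LB,UB)\le\varepsilon\le\eta$ implies*

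$$\operatorname{ex}_2(E(LB,UB),B\cap Z)\le\sqrt m\,\varepsilon.$$

**Proof.** For $\widetilde\omega=\omega<\overline z'$ we have $\delta>\eta\ge w(LB,UB)$, so Theorem 3.2 applies. □

### 3.2. Sharpness of the estimate

This section is not needed for the proof above. We first show that the constant and the threshold in Theorem 3.2 are optimal.

**Example 3.4.** Let $m\ge2$, $f\equiv0$ and $g\equiv0$, and let $Z=[-\rho e,e]$ with $\rho\ge1$. Then $Y=\{0\}$ and $B=\operatorname{bd}(\mathbb R^m_+)$, and $\widetilde\omega=\omega=0$ gives $\delta=1$. With the unit vectors $e^j$, the local upper bound set of $\mathcal F=\{0\}$ is

$$UB=\{e-e^j\mid j=1,\dots,m\}.$$

Both of the following choices of $LB$ satisfy Assumptions 1–3.

a) Let $LB=\{-\tau e\}$ with $0<\tau<1$. Then $w(LB,UB)=\tau<\delta$. In both norms the origin is a point of $B\cap Z$ closest to $-\tau e\in E(LB,UB)$. Hence both estimates in Theorem 3.2 hold with equality, for arbitrarily small widths.

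b) Let $LB=\{-\rho e^1\}$. The box with upper bound $e-e^1$ has the edge lengths $\rho,1,\dots,1$, and each of the other boxes has an edge of length zero. Thus $w(LB,UB)=1=\delta$, while $-\rho e^1\in E(LB,UB)$ has distance $\rho$ from $B\cap Z$. As $\rho$ is arbitrary, no bound depending only on $m$ and the width can hold for $w(LB,UB)=\delta$.

Moreover, the Hausdorff distance can never decay faster than the width.

**Proposition 3.5.** *Under Assumptions 1–3 and for $r\in\{2,\infty\}$ we have*

$$\operatorname{ex}_r(E(LB,UB),B\cap Z)\ge\tfrac12\,w(LB,UB).$$

**Proof.** It suffices to treat $r=\infty$. Put $w=w(LB,UB)$. By (2) the enclosure contains $\ell b$ and $\ell b+we$ for some $\ell b\in LB$. If the excess were less than $w/2$, there would be $b^1,b^2\in B$ with $\|b^1-\ell b\|_\infty<w/2$ and $\|b^2-\ell b-we\|_\infty<w/2$. Then $b^1<\ell b+(w/2)e<b^2$, which contradicts (1). □

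## 4. Extension to the mixed-integer setting

Let $I\subseteq\{1,\dots,n\}$ and consider

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X,\ x_i\in\mathbb Z,\ i\in I. \tag{MOMIP}$$

We now let $M$ denote the feasible set of this problem and keep all other definitions. The next result contains [5, Th. 5.1 and Cor. 5.2].

**Theorem 4.1.** *If the feasible set of MOMIP is nonempty, then Lemma 3.1, Theorem 3.2, Corollary 3.3 and Proposition 3.5 hold for MOMIP under their respective assumptions.*

**Proof.** The feasible set is a closed subset of $X$, so $Y=f(M)$ is a nonempty compact subset of $f(X)$. No other property of $M$ was used above. □

## 5. Final remarks

Under Assumptions 1–3 and for $w(LB,UB)<\delta$, the Hausdorff distance of $E(LB,UB)$ and $B\cap Z$ in the maximum norm lies between $w(LB,UB)/2$ and $w(LB,UB)$. The termination criterion of a branch-and-bound method therefore measures this distance up to a factor of two, independently of the number of objectives.

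The local upper bounds enter the proofs only through the finiteness of $UB$, the inclusion $UB\subseteq Z$ and (4). Lemma 3.1 and Theorem 3.2 thus remain valid if Assumption 2 is replaced by the requirement that $UB\subseteq Z$ satisfies (4), however this set is generated.
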